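# Approximate Modularity: The Strong Kalton Constant Lies Between 1.9 and 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a set function on $n$ elements violates each modularity equation by at most $1$. Chierichetti, Das, Dasgupta and Kumar proved that it is $O(\log n)$-close to a modular function. The worst-case distance is in fact bounded by a constant, for which the best published bounds are $1$ and $12.65$.

We locate this constant to within five percent. Every approximately modular function is $2$-close to a modular function, and some are at distance at least $1.9-o(1)$ from every modular function.

We also give a constructive version. For $n^3\le q\le 2^n$, a deterministic algorithm with $q$ queries finds a modular function that is $O(\sqrt{n/\log q})$-close. This matches the known query lower bound.

## I. Introduction

A set function $f$ is modular when the quantity
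$$f(A)+f(B)-f(A\cap B)-f(A\cup B)$$
vanishes for all $A$ and $B$, and approximately modular when this quantity always lies in $[-1,1]$. Modular functions have short descriptions and are easy to optimize, so one would like to know what is lost when an approximately modular function is replaced by a modular one. The supremum of this loss in the $\ell_\infty$-distance, over all finite ground sets, is the *strong Kalton constant* $K_s$.

The main theorem of Chierichetti, Das, Dasgupta and Kumar [6] bounds the loss on $n$ elements by $O(\log n)$. The strongest published estimates, due to Feige, Feldman and Talgam-Cohen [8], are $1\le K_s<12.65$.

*Our contributions:* We prove that
$$\frac{19}{10}\le K_s\le 2.$$
The upper bound is in Section IV. The lower bound, which takes most of the work, is in Section V. We do not determine the exact value of $K_s$.

We also determine the error achievable with $q\ge n^3$ queries (Section III). In polynomial time we obtain error $O(\sqrt{n/\log n})$. This closes the gap between the $O(\sqrt n)$ algorithms of [6], [8] and the lower bound of [6].

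Our upper bound starts, as in [6], from two distributions with equal marginals, supported on the maximizers and on the minimizers of $f$. We relate a sample from either distribution to three auxiliary random sets, using approximate modularity twice. The auxiliary sets have the same law in both cases, so their values cancel.

For the lower bound we work on the nearly balanced points of a hypercube. We build a function with values close to $1.9$ and $-1.9$ on the two halves determined by each coordinate. The main ingredient is a set function that is superadditive on every pair of sets that are disjoint within some half $\{x_i=1\}$. By duality, an obstruction to its existence is a network of sets. A percolation argument rules out such networks.

*Related work:* A bound independent of $n$ was first proved by Kalton and Roberts [13], who used expanders to obtain $44.5$. Bondarenko, Prymak and Radchenko [5] obtained $K_s\le35.8$, and [8] refined the expander method to reach $12.65$. A construction of Pawlik [16] gives $K_s\ge3/4$, and an example on 70 elements in [8] gives $K_s\ge1$. Our ground set follows that example in using balanced vectors.

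In a related problem the hypothesis concerns only disjoint pairs, and both functions vanish at $\emptyset$. Its constant is at least $3$ by Gnacik, Guzik and Kania [10], and at most $18.71$ by Ho and Kania [12]. It is also at most $4K_s$ [10], so our theorem bounds it by $8$.

The recursion in Section IV is the cavity recursion for degree-constrained subgraphs [2], [15], [17]. Its truncation and its analysis through an integral identity are in the spirit of Wästlund [18]. Section V adapts the ghost field of percolation theory [1], and is motivated by the relation between average degree and non-backtracking walks [4]. The algorithm uses the linear programming approach to reconstruction of Dinur and Nissim [7]. Its queries are an explicit substitute for random sign vectors, whose corresponding geometric property is known [9], [14].

## II. Preliminaries

**Definition 1** (Approximate modularity). *A function $f:2^{[n]}\to\mathbb R$ is $\epsilon$-approximately modular if, for all $A,B\subseteq[n]$,*
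$$|f(A)+f(B)-f(A\cap B)-f(A\cup B)|\le\epsilon .$$
*We omit $\epsilon$ when it equals $1$. When it equals $0$, the function is modular.*

The modular functions are exactly those of the form $\ell(S)=w_0+\sum_{i\in S}w_i$.

**Definition 2** (Closeness). *Let $|f-\ell|=\max_S|f(S)-\ell(S)|$. We call $f$ and $\ell$ $\gamma$-close if $|f-\ell|\le\gamma$. The constant $K_s$ is the least $\gamma$ such that every approximately modular function is $\gamma$-close to a modular function.*

**Lemma 3** ([6, Lemma 10]). *Let $n\ge2$, let $\gamma=\max_S|f(S)|$, and suppose that the zero function is a closest modular function to $f$. Then there are distributions $\mu^+$ on $\{S:f(S)=\gamma\}$ and $\mu^-$ on $\{S:f(S)=-\gamma\}$ under which each element has the same marginal probability.*

We use two other standard facts.

- *Harris' inequality* [11]: if $u,v$ are nondecreasing on $\{0,1\}^m$, then $E[uv]\ge E[u]E[v]$ under the uniform measure.
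- *The Schauder–Tychonoff theorem:* a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. We apply it to sets of probability measures on a cube, with the weak topology.

*Notation:* We write $S^c$ for the complement of $S$ and $\mathbf 1_S$ for its indicator. The symbol $[\mathcal E]$ equals $1$ if $\mathcal E$ holds and $0$ otherwise.

## III. An $O(\sqrt{n/\log n})$-approximation algorithm

The algorithm splits the ground set into blocks and tries every way of combining the blocks with signs. Its analysis uses the bound $K_s\le2$ from Section IV, although any constant would do.

**Theorem 4.** *For each integer $1\le k\le n$, there is a deterministic algorithm that makes $O(2^kn^2)$ non-adaptive queries to an approximately modular $f$ and returns a modular $\ell$ with*
$$|f-\ell|\le 6+8\sqrt{3\lceil n/k\rceil}.$$
*Its running time is polynomial in $n$, $2^k$ and the length of the answers.*

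*Proof:* Partition $[n]$ into blocks $I_1,\dots,I_k$ of size at most $\lceil n/k\rceil$. Let $\mathcal S\subseteq\{\pm1\}^n$ be an explicit sample space of size $O(n^2)$ with uniform, 4-wise independent coordinates [3]. Query $\emptyset$ and, for all $s\in\mathcal S$ and $\xi\in\{\pm1\}^k$, the set
$$Q(s,\xi)=\bigcup_{j}\{i\in I_j:\xi_js_i=1\}.$$
Use linear programming to find a modular $\ell$ within $2$ of $f$ on every query. This is feasible, since Theorem 9 gives a modular $\ell^*$ with $|f-\ell^*|\le2$.

Let $v_0,\dots,v_n$ be the weights of $\ell-\ell^*$, and put $Z_j(s)=\sum_{i\in I_j}s_iv_i$. The function $\ell-\ell^*$ has absolute value at most $4$ on every query, so $|v_0|\le4$. Subtracting its values at $Q(s,\xi)$ and $Q(s,-\xi)$, and maximizing over $\xi$, gives $\sum_j|Z_j(s)|\le8$.

For uniform $s\in\mathcal S$ we have $EZ_j^2=\sum_{i\in I_j}v_i^2$ and $EZ_j^4\le3(EZ_j^2)^2$. Hölder's inequality, $EZ_j^2\le(E|Z_j|)^{2/3}(EZ_j^4)^{1/3}$, gives $(EZ_j^2)^{1/2}\le\sqrt3\,E|Z_j|$. Hence
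$$\sum_{i=1}^n|v_i|\le\sqrt{3\lceil n/k\rceil}\sum_jE|Z_j|\le8\sqrt{3\lceil n/k\rceil}.$$
Finally, $|f-\ell|\le2+|v_0|+\sum_{i\ge1}|v_i|$. ∎

**Corollary 5.** *For $n^3\le q\le2^n$, error $O(\sqrt{n/\log q})$ is achievable with $q$ queries. In particular, error $O(\sqrt{n/\log n})$ is achievable in deterministic polynomial time.*

By [6, Lemma 21 and Theorem 22], $q$ queries cannot distinguish, with probability $1-o(1)$, the zero function from an approximately modular function of maximum absolute value $\Omega(\sqrt{n/\log q})$. Here $q\le2^{cn}$ for a small constant $c$. Corollary 5 is therefore optimal up to a constant factor in that range.

## IV. An existential upper bound of 2

### A. Outline of the method

Suppose that four sets satisfy
$$\mathbf 1_{E_1}+\mathbf 1_{E_2}+\mathbf 1_{E_3}=1+\mathbf 1_X. \tag{1}$$
Then the pairs $(E_1,E_2)$ and $(X,E_3^c)$ have the same union and the same intersection. Every approximately modular $f$ thus satisfies
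$$|f(X)+f(E_3^c)-f(E_1)-f(E_2)|\le2. \tag{2}$$
We will arrange (1) for $X\sim\mu^+$ and for $X\sim\mu^-$, with a common law for all the sets $E_j$.

### B. Prices and offers

Let $1/\delta\ge2$ be an integer. Consider a vertex with a bit $\xi$ and three edges. Edge $j$ has a weight $W_j\in[0,\delta]$ and an incoming price $\pi_j\in[-1,1]$. Its *offer* is $o_j=W_j-\pi_j$.

To obtain the outgoing price $\pi_j'$, take the larger of the other two offers if $\xi=0$, and the smaller if $\xi=1$. Then truncate to $[-1,1]$. Edge $j$ is *selected* if $W_j>\pi_j+\pi'_j$, that is, if $o_j>\pi_j'$.

**Observation 6.** *If the offers are distinct and lie in $[-1,1]$, then the selected edges are those with the $1+\xi$ largest offers.*

Now let the inputs be independent, with $\Pr[\xi=1]=p$, uniform weights, and incoming prices of law $\nu$. Write $T_p\nu$ for the law of an outgoing price. The map $T_p$ is weakly continuous, so it has a fixed point $\nu_p$. The next lemma is proved in Section IV-D.

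**Lemma 7.** *If the incoming prices have law $\nu_p$, then $\Pr[|o_j|>1]\le4\delta^{1/3}$.*

### C. Coupling the two distributions

**Theorem 8.** *Let $\mu^+,\mu^-$ be distributions on $2^{[n]}$ with the same marginals $p_1,\dots,p_n$. There is a distribution $\lambda$ with the following property. For each sign, one can couple $X\sim\mu^\pm$ with sets $E_1,E_2,E_3$, each of law $\lambda$, so that (1) holds with probability at least $1-12n\delta^{1/3}$.*

*Proof:* Let $\mathcal K$ be the set of probability measures on $[-1,1]^n$ whose $i$th marginal is $\nu_{p_i}$ for every $i$. It is nonempty, convex and weakly compact.

Given $\nu\in\mathcal K$, independently draw $X\sim\mu^\pm$, three price vectors $\pi_j\sim\nu$, and three uniform weight vectors $W_j\in[0,\delta]^n$. Apply the rule of Section IV-B in each coordinate $i$, with bit $[i\in X]$. Let $T^\pm\nu$ be the law of an outgoing price vector. Both maps are continuous and send $\mathcal K$ into itself. Let $\nu^+$ be a fixed point of $T^+T^-$, and put $\nu^-=T^-\nu^+$.

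Run the experiment for $\mu^+$ with incoming law $\nu^-$, and the experiment for $\mu^-$ with incoming law $\nu^+$. In each, let
$$E_j=\{i:W_{j,i}>\pi_{j,i}+\pi'_{j,i}\}.$$
For fixed $j$, the vectors $W_j,\pi_j,\pi'_j$ are independent. In both experiments one price vector has law $\nu^+$ and the other has law $\nu^-$. So the law of $E_j$ depends on neither $j$ nor the experiment.

Offers in a coordinate are almost surely distinct. Observation 6, Lemma 7 and a union bound over the $3n$ offers finish the proof. ∎

**Theorem 9.** *Every approximately modular function is $2$-close to a modular function.*

*Proof:* The case $n=1$ is trivial. Otherwise, subtract a closest modular function from $f$, and take $\gamma,\mu^+,\mu^-$ from Lemma 3. Take $\lambda$ from Theorem 8, and put $c=E_{S\sim\lambda}[2f(S)-f(S^c)]$.

The left side of (2) is at most $2$ when (1) holds, and is always at most $4\gamma$. Taking expectations in the two couplings gives
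$$|\gamma-c|,\ |-\gamma-c|\ \le\ 2+48n\gamma\delta^{1/3}.$$
Adding these bounds and letting $\delta\to0$ gives $\gamma\le2$. ∎

### D. Proof of Lemma 7

Let $u$ be the distribution function of an offer, which is continuous. Put $a=u(-1)$ and $b=u(1)$. On $(-1,1)$, the distribution function of $\nu_p$ is $\chi\circ u$, where
$$\chi(y)=(1-p)y^2+p(2y-y^2).$$

Take independent $\pi,\pi'\sim\nu_p$ and a uniform weight $W$, and let $o=W-\pi$. The event $\{\pi'<o\}=\{\pi+\pi'<W\}$ is symmetric in the two prices. For $0\le t<1$, it follows that
$$\Pr[t<\pi'<o]=\Pr[\pi>t,\ \pi'<o]\le\Pr[\pi'<o<\delta-t].$$
Put $y=u(t)$. Evaluating the two outer probabilities by conditioning on $o$ gives
$$\int_y^1(\chi(v)-\chi(y))\,dv+\int_b^1(1-\chi(v))\,dv\le\int_a^{u(\delta-t)}\chi(v)\,dv. \tag{3}$$

Choose $t\in\{0,\delta,\dots,1-\delta\}$ with $u(t)-u(t-\delta)\le\delta$. Since $\chi$ is $2$-Lipschitz,
$$u(\delta-t)\le\Pr[\pi\ge t-\delta]=1-\chi(u(t-\delta))\le1-\chi(y)+2\delta.$$
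Thus (3) implies
$$\int_0^a\chi+\int_b^1(1-\chi)\le\Theta(y)+2\delta,\qquad \Theta(y)=\int_0^{1-\chi(y)}\chi(v)\,dv-\int_y^1(\chi(v)-\chi(y))\,dv.$$
We have $\Theta(0)=\Theta(1)=0$ and
$$\Theta'(y)=\chi'(y)\big(1-y-\chi(1-\chi(y))\big)=(2p-1)^2\chi'(y)\,y(1-y)\,(y+\chi(y)-1).$$
The last factor increases from $-1$ to $1$, and the others are nonnegative. Hence $\Theta\le0$ on $[0,1]$.

Since $\chi(v)\ge v^2$ and $1-\chi(v)\ge(1-v)^2$, we obtain $a^3+(1-b)^3\le6\delta$. Therefore $a+(1-b)\le4\delta^{1/3}$. ∎

## V. Lower bound

We now show that Theorem 9 cannot be improved by more than five percent.

**Theorem 10.** *For every $\gamma<19/10$, some approximately modular function is not $\gamma$-close to any modular function.*

### A. Two auxiliary functions

For large $m$, our ground set is
$$\Omega=\Big\{x\in\{0,1\}^m:\ \Big|2\sum_ix_i-m\Big|\le m^{2/3}\Big\}.$$
By Chebyshev's inequality, a uniform point lies outside $\Omega$ with probability at most $m^{-1/3}$. Let $X_i=\{x\in\Omega:x_i=0\}$ and $X_i'=\Omega\setminus X_i$.

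Let $r(S)$ be the least number of sets $X_i$ needed to cover $S$. This function is monotone and subadditive, and $r(\Omega)>8$ for large $m$. Call $S$ *small* if $r(S)\le2$, *large* if $r(S^c)\le2$, and *medium* otherwise.

The construction rests on the following lemma, proved in Sections V-D and V-E.

**Lemma 11.** *For every $\epsilon>0$ and all large $m$, there are $g,h:2^\Omega\to\mathbb R$ that satisfy each of the following relations to within an additive error $\epsilon$.*

1. *$g(S)+g(S^c)=8$ and $0\le g(S)\le h(S)\le13$.*
2. *If $A\subseteq B$, then $g(A)\le g(B)$ and $h(A)\le h(B)$.*
3. *If $r(S)\le4$, then $h(S)\le0$ and $h(S^c)\ge13$.*
4. *If $r(A\cap B)\le1$, then $h(A)+h(B)\le h(A\cup B)$ and $g(A)+g(B)\le g(A\cup B)+3$.*
5. *For all $A,B$, we have $g(A)+g(B)\le h(A\cup B)+7$.*

Every estimate in Sections V-A to V-C uses a bounded number of these relations. We therefore compute as if $\epsilon=0$; the true error is $O(\epsilon)$, with an absolute constant.

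Put $e=h-g$. If $r(S)\le4$, then $g(S)=e(S)=0$, $g(S^c)=8$ and $e(S^c)=5$.

**Corollary 12.** *We have $0\le e\le5$. If $k\in\{1,2\}$ and $r(A\cap B)\le k$, then*
$$g(A)+g(B)\le g(A\cup B)+3k, \tag{4}$$
$$g(A)+g(B)\le h(A\cup B)+3(k-1), \tag{5}$$
$$h(A)+h(B)\le h(A\cup B)+5(k-1). \tag{6}$$

*Proof:* First, $h(S)\le13-h(S^c)\le5+g(S)$. The case $k=1$ follows from item 4 and $g\le h$.

Suppose that $A\cap B\subseteq X_i\cup X_j$, and put $B_1=B\setminus X_j$. Item 4 gives $g(B)+g(B_1^c)\le11$ and $h(B)+h(B_1^c)\le13$. By item 1, $g(B)\le g(B_1)+3$ and $h(B)\le h(B_1)+5$. Now apply the case $k=1$ to $A,B_1$, and use monotonicity. ∎

Flipping all bits preserves $\Omega$ and exchanges $X_i$ with $X_i'$. We use primes for the objects obtained by this symmetry. Thus $r'$ counts the sets $X_i'$ needed for a cover, and it defines *small′*, *medium′* and *large′*. The functions $g',h',e'$ satisfy all the relations above with $r'$ in place of $r$.

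### B. The function

**Definition 13.** *Let $P(S)=0$ if $S$ is not small. For small $S$, define $P(S)$ as follows.*

| | $S$ small′ | $S$ medium′ | $S$ large′ |
|---|---|---|---|
| $r(S)\le1$ | $5$ | $10-e'(S^c)$ | $15$ |
| $r(S)=2$ | $0$ | $\max\{2,\,5-e'(S^c)\}$ | $5$ |

*Define $P'$ by exchanging primed and unprimed objects, and put*
$$F(S)=\big(P(S)-P(S^c)-g(S)\big)-\big(P'(S)-P'(S^c)-g'(S)\big).$$

Then $F(S^c)=-F(S)$. On small sets, $F$ takes the following values.

| | $r'(S)\le1$ | $r'(S)=2$ | $S$ medium′ | $r'(S^c)=2$ | $r'(S^c)\le1$ |
|---|---|---|---|---|---|
| $r(S)\le1$ | $0$ | $5$ | $18-h'(S^c)$ | $28$ | $38$ |
| $r(S)=2$ | $-5$ | $0$ | $\max\{2+g'(S),\,13-h'(S^c)\}$ | $18$ | $28$ |

*Table I: The values of $F$ on small sets.*

In particular, $F(X_i)=38$ and $F(X_i')=-38$.

**Lemma 14.** *The function $F$ is $(20+O(\epsilon))$-approximately modular.*

*Proof of Theorem 10:* Let $d=\sum_i(\mathbf 1_{X_i}-\mathbf 1_{X'_i})$. This function is integer-valued and bounded in absolute value by $m^{2/3}$ on $\Omega$. Every modular $\ell$ therefore satisfies
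$$\sum_{i=1}^m\big(\ell(X_i)-\ell(X_i')\big)=\sum_{1\le t\le m^{2/3}}\big(\ell(\{d\ge t\})-\ell(\{d\le-t\})\big).$$
Since $F$ is bounded by an absolute constant,
$$2m\big(38-O(\epsilon)-|F-\ell|\big)\le2m^{2/3}\big(|F-\ell|+O(1)\big).$$
Hence $|F-\ell|\ge38-O(\epsilon)-O(m^{-1/3})$. Divide $F$ by the bound in Lemma 14, and take $\epsilon$ small and then $m$ large. ∎

### C. Proof of Lemma 14

Write $C=A\cap B$, $D=A\cup B$ and $\Delta=F(A)+F(B)-F(C)-F(D)$. Complementing $A$ and $B$ changes the sign of $\Delta$, so it suffices to prove $\Delta\le20$.

The *mirror* of a statement is obtained by exchanging primed and unprimed objects and replacing $(A,B,C,D)$ by $(A^c,B^c,D^c,C^c)$. We have $\Delta=U+U'$, where $U'$ is the mirror of
$$\begin{aligned}U={}&P(A)+P(B)-P(C)-P(D)\\&+P(C^c)+P(D^c)-P(A^c)-P(B^c)\\&+g(C)+g(D)-g(A)-g(B).\end{aligned}$$

Call a set *special* if it is small and large′. Mirroring preserves the statement that $A$ is special, and exchanges the statements that $C^c$ and $D^c$ are special.

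For small $S$, put $b(S)=10$ if $r(S)\le1$, and $b(S)=5$ otherwise. Then $P(S)\ge b(S)-e'(S^c)$. Also $P(S)\le b(S)$ unless $S$ is special.

**Case 1: $C^c$ or $D^c$ is special.** By mirroring, assume that $C^c$ is special. Put $S=A^c$ and $T=B^c$. Then $S\cup T$ is special, all its subsets are small, and
$$\Delta=F(S\cap T)+F(S\cup T)-F(S)-F(T).$$

Let $F_1(Z)$ be the entry of Table I in the first row and the column of $Z$. Define $\Delta_1$ as above with $F_1$ in place of $F$. The function $F_1$ is monotone. We have $0\le F_1-F\le10$, and $F_1-F\le5$ in the first three columns.

If $r(S\cup T)\le1$, then $\Delta=\Delta_1$. Otherwise $F(S\cup T)=F_1(S\cup T)-10$. In either event $\Delta\le\Delta_1+10$, and $\Delta\le\Delta_1$ if neither $S$ nor $T$ is large′. Up to exchanging $S$ and $T$, there are three possibilities.

- *$T$ is large′.* Then $\Delta_1\le F_1(S\cup T)-F_1(T)\le10$.
- *$S$ is small′ and $T$ is not large′.* Then $r'(T^c)\le4$, so $F_1(T)=18$ and $\Delta_1\le38-18$.
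- *Both are medium′.* Put $k=\max\{1,r'(S^c\cap T^c)\}$. Then $F_1(S\cup T)=48-10k$ and $F_1(S\cap T)\le18-h'(S^c\cup T^c)$. By (6), $\Delta_1\le30-10k+5(k-1)\le20$.

**Case 2: $A$ or $B$ is special.** Assume that $A$ is special, so $C$ is small and $D$ is large′. Put $a=5[r(A)\le1]$. Then
$$P(A)-P(C)\le a+e'(C^c)$$
and
$$U=P(A)-P(C)+P(B)-P(D)+P(D^c)-P(B^c)+g(D)-g(B).$$

Suppose first that $B$ is also special. Then $r(D),r'(C^c)\le4$, so $e'(C^c)=0$ and only the first four terms of $U$ remain. We have $P(A)-P(C)\le5[C\text{ is not large}']$. If one of $A,B$ has $r=2$, name it $B$, so that $P(B)=5$. Otherwise $D$ is special and $P(B)-P(D)\le10$. Thus
$$U\le5+5[C\text{ is not large}']+5[D\text{ is small}].$$
The mirror is $U'\le5+5[D\text{ is not small}]+5[C\text{ is large}']$. Adding gives $\Delta\le20$.

Now suppose that $B$ is not special. Define the mirror quantities
$$\tau=e(D)+e(B^c)[B\text{ is small}'],\qquad \tau'=e'(C^c)+e'(B)[B\text{ is large}].$$
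We show that $U+\tau-\tau'\le10$. Together with its mirror, this gives $\Delta\le20$.

- *$B$ is large.* Then $\tau=5$. Since $D^c$ is small′, $P(D^c)\le5\le P(B^c)+e'(B)$. Hence $U\le a+\tau'$.
- *$B$ is medium and $D$ is large.* Then $3\le r(B^c)\le r(A)+r(D^c)\le4$, so $g(B)=8$ and $\tau=5$. Again $P(D^c)\le5$. If $a=5$, then $r(D^c)=2$ and $P(D^c)=0$. Hence $U\le5+\tau'$.
- *$B$ and $D$ are medium.* Then $U+\tau-\tau'\le a+h(D)+h(B^c)-8$. Since $D\cap B^c\subseteq A$, inequality (6) bounds this by $10$.
- *$B$ is small.* Then $r(D)\le4$ and $P(B)+\tau\le b(B)$, so $U+\tau-\tau'\le a+b(B)-P(D)$. If $a+b(B)>10$, then $r(A),r(B)\le1$, so $D$ is special and $P(D)\ge5$.

**Case 3: none of $A,B,C^c,D^c$ is special.** Call a set *doubly small* if it is small and small′, and define *doubly large* likewise. Every small set that is not doubly small has $P\ge2$. Thus, if $A$ is small,
$$P(A)-P(C)\le\begin{cases}3&\text{if $r(A)=2$ and $C$ is not doubly small,}\\5&\text{in all cases.}\end{cases} \tag{7}$$
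Call the pair $(A,B)$ *degenerate* if $C$ is doubly small or one of $A,B$ is doubly large.

*Claim.* Suppose that $D$ is large. Put $k=\max\{1,r(D^c)\}$ and $W=U-P(D^c)$.

- (i) If $k=1$ and the pair is degenerate, then $W\le5$. Otherwise $W\le3k$.
- (ii) If $C$ is medium, then $W\le e(C^c)+3(k-1)$.
- (iii) If $D$ is doubly large, then $U\le10$, and $U\le8$ unless the pair is degenerate.

Part (iii) follows from (i), because then $P(D^c)=10-5k$. For (i) and (ii), note that $A,B$ cannot both be small. Up to exchanging them, five possibilities remain.

- *$A$ is small and $B$ is medium.* Then $r(B^c)\le4$ and $W=P(A)-P(C)$. If $k=1$, then $r(A)=2$. Apply (7).
- *$A$ is small and $B$ is large.* Then $W=P(A)-P(C)-P(B^c)\le5-P(B^c)$.
- *$A$ is medium and $B$ is large.* Then $W\le g(C)-g(A)\le0$.
- *Both are large.* Then $W=P(C^c)-P(A^c)-P(B^c)$. This is at most $5-P(B^c)$ if $r(C^c)=2$, and at most $0$ otherwise.
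- *Both are medium.* Then $W\le g(A^c)+g(B^c)-g(C^c)$. Apply (4) and (5).

This proves the claim. We now show that $U\le10$ or $\Delta\le20$. This statement and its mirror together give $\Delta\le20$.

*Case 3a: $D$ is large.* It is not small′, because $D^c$ is not special. By (iii) we may assume that it is medium′. If $P(D^c)=2$, then $U\le8$. Otherwise $P(D^c)=15-5k-e'(D)$. None of $A,B,C,D$ is large′, so $\Delta=V+V'$ with
$$V=U+e'(D)=15-5k+W,$$
$$V'=U'-e'(D)\le P'(C)+g'(A)+g'(B)-h'(D).$$
Since $C^c$ is not special, one of the following holds.

- *$C$ is not small′.* Then $V\le13$ by (i), and $V'\le7$ by item 5 of Lemma 11.
- *$C$ is doubly small.* Then $V\le15$ by (i), and $V'\le5$ by (5).
- *$C$ is small′ and medium.* Then $V\le10+e(C^c)$ by (ii), and $V'\le10-e(C^c)$ by (5). When $r'(C)=2$, the last step uses $\max\{2,5-e\}+3\le10-e$ for $e\le5$.

Each possibility gives $\Delta\le20$. In the remaining cases $D$ is not large, and so neither $A$ nor $B$ is large.

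*Case 3b: $A$ and $B$ are medium.* Then $U\le g(C)+g(D)-g(A)-g(B)\le8$.

*Case 3c: $A$ is small and $B$ is medium.* Here $U=P(A)-P(C)+g(D)-g(B)$. Applying (4) to $D,B^c$ gives $g(D)-g(B)\le3\max\{1,r(A)\}$.

By (7) and Definition 13, $U\le9$ unless $r(A)=2$, $C$ is doubly small, and $A$ is not small′. In that event $U\le11$. Moreover, the mirrored pair is not degenerate, since $D$ is not doubly large and neither $A$ nor $B$ is doubly small. The mirror of (iii) gives $U'\le8$.

*Case 3d: $A$ and $B$ are small.* Here $U=P(A)+P(B)-P(C)-P(D)$. By (7), $U\le10$ if $\min\{P(A),P(B)\}\le5$ or $r(D)\le1$. Otherwise $r(A),r(B)\le1$, both sets are medium′, and $r(D)=2$. Table I gives $F(D)\ge13-h'(D^c)$, so
$$\Delta\le23-H-F(C),\qquad H=h'(A^c)+h'(B^c)-h'(D^c)\ge0.$$
If $r'(C)\ge2$, then $F(C)\ge5$. If $r'(C)\le1$, then $F(C)=0$, and applying (4) to $B$ and $(B\setminus A)^c$ gives $g'(B\setminus A)\ge g'(B)-3$. Since $A^c$ is the disjoint union of $D^c$ and $B\setminus A$,
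$$H\ge h'(B\setminus A)+h'(B^c)\ge g'(B)-3+g'(B^c)=5.$$
In both events $\Delta\le18$. ∎

### D. Networks of sets

We next describe the objects that arise as dual certificates against Lemma 11.

**Definition 15.** *A network is a finite set of ports, matched in pairs $\{p,\bar p\}$ and partitioned into nodes. Each port carries a set $Z_p\subseteq\Omega$, with $Z_{\bar p}=Z_p^c$. Every node has one of the following types. The last column defines a symmetric matrix $M$ on the ports, whose other entries are zero.*

| Type | Ports | Condition | Entries of $M$ |
|---|---|---|---|
| free | $1$ | none | none |
| source | $1$ | $Z_1\subseteq\bigcup_{i\in I}X_i$ for a set $I$ of at most four indices | none |
| wire | $1,2$ | $Z_1\cap Z_2=\emptyset$ | $M_{12}=1$ |
| splitter | $0,1,2$ | $Z_0\cap(Z_1\cup Z_2)=\emptyset$ | $M_{01}=M_{02}=\frac12$ |
| fork | $0,1,2$ | $Z_0\cap(Z_1\cup Z_2)=\emptyset$, and $Z_1\cap Z_2\subseteq X_i$ for some $i$ | $M_{01}=M_{02}=1$, $M_{12}=\frac12$ |

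For a vector $w$ on the ports, write $\bar w_p=w_{\bar p}$. Informally, membership in one set forces membership in others along paths of the network, and $M$ records the rates at which we follow these implications. The next lemma says that they cannot multiply exponentially on a constant fraction of the network. Different nodes are allowed to use the same coordinate $i$.

**Lemma 16.** *For every $\delta\in(0,1/4)$ and all large $m$, the following holds in every network with $N$ nodes. If $0\le w\le1$, and $w_p\le(1-2\delta)(M\bar w)_p$ at every port that is not a source, then $\sum_pw_p\bar w_p\le\delta N$.*

*Proof:* Put $L=\lceil12/\delta^2\rceil$ and $\eta=\delta/(17L2^L)$. All expectations are over uniform $x\in\{0,1\}^m$.

*Messages.* Given $x$ and incoming values $a_p\in[0,1]$, define outgoing values $R_p(x,a)$ as follows.

- At free nodes, wires and splitters, $R_p=(Ma)_p$.
- At a source, $R_p=16L\eta\prod_{i\in I}x_i$.
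- At a fork with $x_i=1$, $R_j=a_k+a_l-a_ka_l$, where $\{j,k,l\}=\{0,1,2\}$.
- At a fork with $x_i=0$, $R_0=(1-\delta)(a_1+a_2-a_1a_2)$ and $R_1=R_2=(1-\delta)a_0$.

These values lie in $[0,1]$ and are nondecreasing in both $x$ and $a$. If the incoming values are nondecreasing functions of $x$, then Harris' inequality gives, at each fork,
$$ER_j\ge(1-\delta)(M\,Ea)_j-E[a_ka_l]. \tag{8}$$

Let $\sigma^0=0$ and
$$\sigma_p^{t+1}(x)=\min\{1,\ R_p(x,\bar\sigma^t(x))+\eta w_p\}.$$
These functions are nondecreasing in $x$ and $t$, and converge to a fixed point $\sigma$. Put $\theta=E\sigma$.

For $t\le L$, induction gives $\sigma^t\le17L\eta(2^t-1)\le\delta$, and the truncation at $1$ is inactive. In this range the last term of (8) is at most $\delta(M\,Ea)_j$. So $ER_p\ge(1-2\delta)(M\,Ea)_p$ at every port that is not a source. At a source, $ER_p\ge L\eta$. The hypothesis on $w$ now gives $E\sigma^t\ge t\eta w$ by induction for $t\le L$. Hence
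$$\theta\ge L\eta w. \tag{9}$$

*Growth forces collisions.* From now on take $a=\bar\sigma$, and define
$$S=\sum_pw_p\bar\theta_p=\sum_p\bar w_p\theta_p,\qquad S_0=\sum_{\text{sources}}\bar\theta_p,\qquad T=\sum_{\text{forks}}E[a_0a_1a_2].$$
At a fork, (9) and Harris' inequality give $\bar w_jE[a_ka_l]\le E[a_0a_1a_2]/(L\eta)$. Using $\theta_p\ge ER_p$, inequality (8), the symmetry of $M$ and the hypothesis on $w$, we get
$$S\ge(1-\delta)\sum_p(M\bar w)_p\bar\theta_p-\frac{3T}{L\eta}\ge(1+\delta)(S-S_0)-\frac{3T}{L\eta}.$$
Rearranging and multiplying by $L\eta\delta/6$ yields
$$2\eta S\le\frac{L\delta^2}{6}\,\eta S\le L\eta S_0+\frac\delta2T. \tag{10}$$

*The sets limit collisions.* Fix $x\in\Omega$. Let $z_p=1$ if $x\in Z_p$, and $z_p=-1$ otherwise. Matched ports cancel, so $\sum_pz_p\sigma_pa_p=0$. Since $0\le\sigma_p-R_p\le\eta w_p$,
$$-\sum_pz_pR_pa_p\le\eta\sum_pw_pa_p.$$
We bound the contribution of each node to $\sum_pz_pR_pa_p$.

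- A free node, wire or splitter contributes $\sum_{j<k}M_{jk}(z_j+z_k)a_ja_k\le0$.
- A source contributes $-R_pa_p$, since $R_p\ne0$ implies $x\notin Z_p$.
- At a fork with $x_i=1$, at most one sign is positive. For some $j$, its contribution is at most
$$R_ja_j-R_ka_k-R_la_l=-2a_ka_l+a_0a_1a_2\le-a_0a_1a_2.$$
- At a fork with $x_i=0$, we have $R_1a_1+R_2a_2-R_0a_0=(1-\delta)a_0a_1a_2$. Since $z_0=1$ forces $z_1=z_2=-1$, its contribution is at most $(1-\delta)a_0a_1a_2$.

Thus, on $\Omega$,
$$\sum_{\text{sources}}R_pa_p+\sum_{\text{forks}}\big((2-\delta)x_i-(1-\delta)\big)a_0a_1a_2\le\eta\sum_pw_pa_p.$$
Outside $\Omega$ the left side is at most $N$. Taking expectations and applying Harris' inequality gives
$$L\eta S_0+\frac\delta2T\le\eta S+Nm^{-1/3}.$$
With (10), this gives $\eta S\le Nm^{-1/3}$. By (9),
$$\sum_pw_p\bar w_p\le\frac{S}{L\eta}\le\frac{Nm^{-1/3}}{L\eta^2}.$$
Since $L$ and $\eta$ depend only on $\delta$, the lemma follows. ∎

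### E. Proof of Lemma 11

*From infeasibility to a network.* We may assume that $\epsilon$ is rational. Write each required relation as an inequality whose left side is a sum of at most three terms $\pm g(S)$ or $\pm h(S)$, and whose right side is a constant. An equality counts as two inequalities.

Suppose that the system is infeasible after $\epsilon$ is added to every right side. By Farkas' lemma, with denominators cleared, there is a list of $N\ge1$ of the original inequalities with two properties. Each variable occurs equally often with each sign, and the right sides sum to less than $-\epsilon N$.

Make each listed inequality a node and each of its terms a port. A term in $g(S)$ or $h(S)$ carries $S$ if its sign is positive, and $S^c$ otherwise. Match the positive and negative occurrences of each variable. This gives a network:

- The inequalities $-g(S)\le0$ and $h(S)\le13$ are free nodes.
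- The other inequalities in items 1 and 2 are wires.
- Items 3, 4 and 5 give sources, forks and splitters, respectively. In the last two types, port $0$ is the negative term.

We will assign values to the terms so that matched terms cancel and the inequalities nearly hold on average.

*A solution at one node.* For $o\ge0$, define
$$g^*(o)=\frac{4o(4o+3)}{2o^2+3o+2},\qquad h^*(o)=\frac{13o}{o+2}.$$
Both are increasing, and $g^*(o)+g^*(1/o)=8$. We have $0\le g^*\le h^*\le13$, where the middle inequality reduces to $10o^2-5o+2\ge0$.

To a port $p$ whose term is $g$, $h$, $-g$ or $-h$, assign respectively the function
$$\varphi_p(o)=g^*(o),\quad h^*(o),\quad -g^*(1/o),\quad -h^*(1/o),$$
extended continuously to $o=0$. Each $\varphi_p$ is increasing, and both $\varphi_p'(o)$ and $o\varphi_p'(o)$ are bounded.

Replace each term by $\varphi_p(o_p)$. The inequality at a free node then always holds, and the one at a source holds if $o_p=0$. We claim that the inequality at any other node holds if, for some positive vector $a$,
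$$o_p\le a_p/(Ma)_p\quad\text{at each port of the node.} \tag{11}$$
By monotonicity we may assume equality in (11).

At a wire, $o_1o_2=1$, and the claim follows from the properties just listed.

At a fork, put $\kappa(o)=o/(o+2)$ and $\kappa_j=\kappa(o_j)$. Then
$$\kappa_j=\frac{a_j}{2a_0+a_1+a_2}\quad(j=1,2),\qquad \kappa(1/o_0)=\kappa_1+\kappa_2.$$
Since $h^*=13\kappa$, the inequality for $h$ holds with equality. Next, $g^*=G\circ\kappa$, where
$$G(\kappa)=\frac{4\kappa(5\kappa+3)}{2\kappa^2+\kappa+1},\qquad G''(\kappa)=\frac{16(\kappa^3-15\kappa^2-9\kappa+1)}{(2\kappa^2+\kappa+1)^3}.$$
If $\min\{\kappa_1,\kappa_2\}\le3/13$, the inequality for $g$ follows from $G(\kappa)\le13\kappa$ and monotonicity. Otherwise, the concavity of $G$ on $[3/13,1]$ gives
$$G(\kappa_1)+G(\kappa_2)-G(\kappa_1+\kappa_2)\le G(\kappa_1)+G(1-\kappa_1)-G(1)\le2G(\tfrac12)-8=3.$$

At a splitter, $1/o_0=o/2$, where $o=(o_1+o_2)/2$. The function $g^*$ is concave, since
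$$(g^*)''(o)=-\frac{16(6o^3+24o^2+18o+1)}{(2o^2+3o+2)^3}.$$
It therefore suffices to check that $2g^*(o)\le h^*(o/2)+7$. After clearing denominators, this becomes
$$2o^3-9o^2+7o+14=\left(2o+\tfrac75\right)\left(o-\tfrac{13}5\right)^2+\tfrac{19}{25}o+\tfrac{567}{125}\ge0.$$
This proves the claim.

*A solution on the network.* Fix a small $\delta>0$. For $\beta\in(0,1)$, monotone iteration gives a vector $w$ with entries in $[\beta,1]$ such that $w_p=1$ at sources and
$$w_p=\min\{1,\ \beta+(1-2\delta)(M\bar w)_p\}$$
elsewhere. Every limit point as $\beta\to0$ satisfies the hypothesis of Lemma 16. For large $m$, we can thus fix $\beta$ so that $\sum_pw_p\bar w_p\le2\delta N$.

Put $o_p=\bar w_p/w_p$. Since $o_po_{\bar p}=1$, matched terms cancel, and $\sum_p\varphi_p(o_p)=0$.

Let $\tilde o_p=0$ if $w_p=1$, and $\tilde o_p=(1-2\delta)o_p$ otherwise. These numbers vanish at sources. They satisfy (11) with $a=\bar w$ at wires, forks and splitters. So every listed inequality holds for them, and
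$$\sum_p\varphi_p(\tilde o_p)<-\epsilon N.$$

On the other hand, $o_p=w_p\bar w_p$ whenever $w_p=1$. The derivative bounds on $\varphi_p$ therefore give
$$\sum_p|\varphi_p(o_p)-\varphi_p(\tilde o_p)|=O\Big(\delta N+\sum_pw_p\bar w_p\Big)=O(\delta N),$$
with an absolute constant. This is a contradiction when $\delta$ is a sufficiently small multiple of $\epsilon$. Lemma 11 follows, and the proof of Theorem 10 is complete. ∎
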